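# THE PRICE OF BINNING IN THE DETECTION OF RECTANGULAR CLUSTERS

Claude

*Autonomous unpublished manuscript*

We ask how much power is lost in detecting a box-shaped cluster in the Bernoulli model when the $N$ locations in $\mathbf R^d$ are first aggregated into $M$ bins, and how the bins should be drawn. The difficulty is that one partition has to serve all aspect ratios. For any design with continuous marginals, we construct a randomized median-split tree such that, with high probability, every axis-parallel box of mass $M^{-\sigma}$, $0<\sigma<1$, has a fraction of at least $(1-\sigma)^{d-1}-o(1)$ of its mass in bins that lie entirely inside it. For designs with independent continuous marginals and $M\le N$ bins fixed in advance, we then determine, up to boundary cases, all first-order detection thresholds that bins of any shape can achieve at these scales. With the tree, a scan that runs in time almost linear in $M$ succeeds with $(1-\sigma)^{-(d-1)}$ times the signal needed without binning. No binning improves on this factor for one size and shape without losing for another. In the plane, when $\sigma$ is known, the optimal factor is the integer $\lceil\sigma/(1-\sigma)\rceil$, except possibly at its jumps. In contrast, every fixed product grid loses a power of $M$ once $\sigma>1/d$.

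**1. Introduction and overview of results.** In the Bernoulli model for spatial clusters, $N$ locations are drawn independently from a distribution $F$ on $\mathbf R^d$. Given the locations, each receives an independent label, which equals 1 with probability $p$ inside an unknown set $R$ and with probability $q$ outside. One tests $p=q$ against $p>q$. We take $R$ to be a box, that is, a product of intervals. Throughout, $d\ge2$ and $q\in(0,1)$ are fixed and $F$ has continuous marginals. We measure the signal by
$$I:=N F(R)\,\mathrm{KL}(p,q),\qquad \mathrm{KL}(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

For designs with independent marginals, Walther (2010) showed that the detection threshold for small rectangles is
$$I\approx\log(1/F(R)),\tag{1}$$
and that one scan statistic attains it for all sizes and aspect ratios. (His quantity $D$ satisfies $I\sim ND/2$ when $p\to q$ and $F(R)\to0$.) Related sharp results are given by Arias-Castro, Candès and Durand (2011), Sharpnack and Arias-Castro (2016) and Datta and Sen (2021). All of them use the data at full resolution. Often, however, the space is divided into $M$ bins and only the numbers of 0's and 1's in each bin are kept.

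EXAMPLE 1. Disease counts are commonly released by region in order to protect privacy. The effect of such aggregation on cluster detection has been examined in simulations by Ozonoff et al. (2007) and by Namjoo et al. (2026).

EXAMPLE 2. In flow cytometry, Roederer et al. (2001) compare two samples on bins obtained by recursive median splits. In a different setting, Neill and Moore (2004) bin the data on a grid in order to scan quickly. Walther (2010) left open whether their procedure is statistically optimal for a suitable grid.

We ask which partition into $M$ bins is best, and what it costs. Thin horizontal clusters call for thin horizontal bins, thin vertical clusters call for thin vertical bins, and such bins cannot cross. One might therefore expect that some aspect ratio must suffer a polynomial loss. This is true of grids, but it is false in general. Let $M\to\infty$ and $F(R)=M^{-\sigma}$ with $0<\sigma<1$. We obtain the following results.

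- For every design with continuous marginals, there is one partition into $M$ boxes such that every such $R$ has a fraction of at least $(1-\sigma)^{d-1}-o(1)$ of its mass in whole bins. It is a median-split tree. In the plane the rule is to change direction after the $z$th cut with probability $1/z$.
- For independent marginals, a scan over these bins attains the threshold (1) multiplied by $(1-\sigma)^{-(d-1)}$, for all $\sigma$ and all aspect ratios at once.
- For independent marginals and $M\le N$ bins fixed in advance, the attainable efficiencies are described by the survival functions of distributions on a simplex, whatever the shape of the bins. It follows that the factor above cannot be improved anywhere without a loss elsewhere. If $\sigma$ is known and $d=2$, then the optimal factor is 1 for $\sigma<1/2$, 2 for $1/2<\sigma<2/3$, 3 for $2/3<\sigma<3/4$, and so on.

We are not aware of earlier sharp thresholds for optimally binned data. The closest geometric work concerns range searching. A ratio of logarithms to the power $d-1$ governs the trade-off between space and time in Chazelle (1990). Hellerstein et al. (2002) study how often points must be replicated in order to serve rectangles of all aspect ratios. Cormode, Garofalakis and Shekelyan (2021) approximate boxes by bins that may overlap. Here each location is counted exactly once, and the constant is the object of interest. Median-split trees that cycle through the coordinates are used for inference by Walther and Zhao (2023). Our rule for choosing the coordinate borrows its replacement probabilities from reservoir sampling; see Chao (1982).

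The results on power are asymptotic, and we have not tried to optimize logarithmic factors.

**2. The bins and the scan statistic.** The bins may be drawn in advance from a known $F$, or they may be computed from the empirical measure $F_N$ of the locations. We write $\mu=F$ or $\mu=F_N$ accordingly, and in the second case we assume $M\le N$. We transform each coordinate by the corresponding marginal distribution function of $\mu$. Then $\mu$ lives on $(0,1]^d$, and its marginals are uniform on $(0,1]$ or on $\{1/N,\dots,1\}$. No assumption on the dependence between the coordinates is made in this section.

Set $m:=\lceil\log_2M\rceil$. For a box $R$, let $R^\circ$ denote the union of the bins contained in $R$.

*The sequence of directions.* For a set $S$ of $c$ coordinates and $n\ge c$, the procedure $\mathcal D(S,n)$ writes a random word $i_1,\dots,i_n\in S$, one letter at a time. If $c=1$, the word is constant. If $c\ge2$, set
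$$\omega_z:=\binom{n-z-1}{c-2},\qquad z=1,\dots,n-c+1.$$
The procedure first writes $i_1=\min S$. After writing $i_z$, for $z\le n-c+1$, it tosses an independent coin that shows heads with probability $\omega_z/(\omega_1+\cdots+\omega_z)$. On heads it starts a fresh copy of $\mathcal D(S\setminus\{i_z\},n-z)$ and discards the previous copy. The current copy, which tosses its own coins as it goes, supplies the next letter. The first toss always shows heads, so there always is a current copy.

Let $\mathcal F_z$ be generated by all coins, at all levels of the recursion, that are tossed before $i_z$ is written. The key property of the word is that an observer who selects letters online cannot reliably avoid any coordinate.

LEMMA 1. *For all stopping times $1\le z_0<z_1<\cdots<z_J\le n$,*
$$\mathbb P\bigl(\{i_{z_0},\dots,i_{z_J}\}=S\mid\mathcal F_{z_0}\bigr)\ge\binom{J}{c-1}\Big/\binom{n-1}{c-1}.$$

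*The tree.* Fix integers $K\ge2$ and $n\ge d$, and let $M=K^n$. The root is $(0,1]^d$. A node of depth $z-1$ is cut along coordinate $i_z$ into $K$ boxes of equal $\mu$-mass, by a fixed deterministic rule. If $\mu=F_N$, their counts may differ by one. The directions are generated by $\mathcal D(\{1,\dots,d\},n)$: each child inherits the state of the procedure from its parent and continues with its own independent coins. The bins are the $M$ nodes of depth $n$, and each has mass at most $2/M$. Set
$$e_J:=\binom{J}{d-1}\Big/\binom{n-1}{d-1}.$$

THEOREM 1. *There is a constant $C=C(d)$ such that the following holds with probability at least $1-1/M$, for every $\mu$ as above. For all $J\in\{d-1,\dots,n-1\}$ and all boxes $R$ with $M\mu(R)\ge Cm^{4d+3}K^J$,*
$$\mu(R^\circ)\ge(1-2/m)\,e_J\,\mu(R).$$

Two choices of the parameters are of particular interest.

COROLLARY 1. *Let $M\to\infty$. On the event of Theorem 1:*

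1. *If $K=2$, then for all boxes with $\log(M\mu(R))/\log\log M\to\infty$,*
$$\frac{\mu(R^\circ)}{\mu(R)}\ge(1-o(1))\left(\frac{\log(M\mu(R))}{\log M}\right)^{d-1}.$$
2. *If $d=2$ and $n=k+1$, then $\mu(R^\circ)\ge(1-o(1))\mu(R)/k$ for all rectangles with $\mu(R)\ge Cm^{11}M^{-k/(k+1)}$.*

The case $k=2$ is easy to picture for the uniform design. The unit square is divided into $K\times K$ squares, and each square is sliced into $K$ strips, horizontally or vertically according to a fair coin. The result looks like a parquet floor. A long thin rectangle crosses many squares and finds about half of them sliced in its own direction.

*The scan statistic.* We use windows of the type introduced by Walther (2010), with a Bonferroni calibration as in Walther and Perry (2022). For a vector $a$, write $|a|:=\sum_i a_i$. Inequalities between vectors, strict or not, hold in every coordinate, and a scalar added to a vector is added to every coordinate. The *shape* $a(R)\in\mathbf N_0^d$ of a box is defined by requiring its $i$th side to have length in $(2^{-a_i-1},2^{-a_i}]$. A dyadic box is a product of intervals of the form $(j2^{-k},(j+1)2^{-k}]$.

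For $\ell=0,\dots,m$, let $L_\ell$ be the smallest power of 2 that is at least $\ell+8$. The block $\mathcal R_\ell$ consists of the boxes whose $i$th side is a union of at most $L_\ell$ consecutive dyadic intervals of length $2^{-a_i}/L_\ell$, for some $a\in\mathbf N_0^d$ with $|a|=\ell$. Thus
$$\#\mathcal R_\ell\le(\ell+1)^{d-1}2^\ell L_\ell^{2d}.$$

Let $\#R^\circ$ be the number of locations in $R^\circ$, let $\hat p$ be the proportion of 1's among them, and let $\bar p$ be the overall proportion of 1's. Set
$$T(R):=\#R^\circ\cdot\mathrm{KL}(\hat p,\bar p)$$
if $\#R^\circ>0$ and $\hat p>\bar p$, and $T(R):=0$ otherwise. The *binned scan* declares $R\in\mathcal R_\ell$ significant if
$$T(R)>c_\ell:=\log\bigl((\ell+1)(\ell+2)\,\#\mathcal R_\ell/\alpha\bigr).$$

This test uses only the bins and their counts. Under the null hypothesis, condition on the locations, the bins and $\bar p$. Then the number of 1's in $R^\circ$ is hypergeometric, so $\mathbb P(T(R)>x)\le\exp(-x)$ by Hoeffding [(1963), Theorems 1 and 4]. Hence the binned scan has level $\alpha$ for every $N$ and every design.

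**3. Optimality.** In this section $F$ has independent marginals, so we may take it to be uniform on $(0,1]^d$. We let $N\to\infty$ and $M\to\infty$. The box $R_N$, the probability $p_N\in(q,1]$, the signal $I_N$ and the parameters of the binning may all vary with $N$. The following condition expresses detection with efficiency $e_N$:
$$F(R_N)\le\frac12,\qquad e_NI_N\to\infty,\qquad\liminf_N\frac{e_NI_N}{\log(1/F(R_N))}>1.\tag{2}$$

THEOREM 2. *Use the tree of Section 2, with $\mu=F$ or $\mu=F_N$. Suppose that $J\in\{d-1,\dots,n-1\}$ satisfies $MF(R_N)\ge m^{4d+4}K^J$ and that (2) holds with $e_N=e_J$. Then*
$$\mathbb P(\text{the binned scan finds a significant window inside }R_N)\to1.$$
*In particular, if $K=2$ and $\log(MF(R_N))/\log\log M\to\infty$, then one may take*
$$e_N=\bigl(\log(MF(R_N))/\log M\bigr)^{d-1}.$$

For boxes with $F(R_N)$ bounded away from zero, the binary tree thus only requires $I_N\to\infty$, as is the case without binning.

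To describe what arbitrary bins can achieve, set
$$\Delta_m:=\{t\in\mathbf N_0^d:|t|=m\},\qquad w:=\lceil(d+2)^2\log_2m\rceil.$$
For a distribution $\pi$ on $\Delta_m$, write $\bar\pi(a):=\pi\{t:t\ge a\}$. If the bins are dyadic boxes of volume $1/M$ whose shapes have distribution $\pi$, then a fraction $\bar\pi(a)$ of them fit into dyadic boxes of shape $a$. The next theorem shows that bins of any other kind, even disconnected ones, obey the same constraint.

THEOREM 3. (a) *For every sequence of partitions into at most $M$ measurable sets, fixed in advance, there are distributions $\pi_N$ on $\Delta_m$ with the following property. Let $a_N\in\mathbf N_0^d$ satisfy $m\ge|a_N|\to\infty$, set $s_N:=2^{-|a_N|}$, and suppose that for some $\varepsilon\in(0,1)$*
$$\bigl(\bar\pi_N(a_N-w)+m^{-d}\bigr)\,Ns_N\,\mathrm{KL}(p_N,q)\le(1-\varepsilon)\log(1/s_N).\tag{3}$$
*Then for any tests $\phi_N$ of asymptotic level $\alpha$ that are based on the bin counts, there are dyadic boxes $R_N$ of shape $a_N$ such that $\limsup_N\mathbb P(\phi_N\text{ rejects})\le\alpha$. The tests may know $a_N$, $p_N$ and $q$.*

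(b) *Suppose that the bins are chosen after seeing the locations, but not the labels, and that the tests also know the locations. Then the same conclusion holds conditionally on the locations, provided that*
$$F_N(Q)\le2F(Q)\quad\text{for all dyadic boxes }Q\text{ of volume }2^{-m-w}.\tag{4}$$
*The probability of (4) tends to 1 if $M\le N/(\log N)^{(d+2)^2+2}$.*

Conversely, every distribution of shapes can be realized inside all boxes simultaneously.

THEOREM 4. *Let $M=2^m$ with $m\ge m_0(d)$. For every distribution $\pi$ on $\Delta_m$ there is a partition into $M$ dyadic boxes of volume $1/M$ such that*
$$F(Q^\circ)\ge\bigl(\bar\pi(a(Q)+w)-m^{-d}\bigr)F(Q)\quad\text{for all dyadic boxes }Q.$$
*With these bins, the conclusion of Theorem 2 holds under (2) with $e_N=\bar\pi(a(R_N)+2w)-m^{-d}$.*

The shifts in Theorems 3 and 4 are of order $\log m$, so they disappear when shapes are divided by $m$. Let $\Delta:=\{t\in\mathbf R^d:t\ge0,\ |t|=1\}$ and $\mathcal B:=\{b\in\mathbf R^d:b\ge0,\ 0<|b|<1\}$. We call a function $e\ge0$ on $\mathcal B$ *attainable* if there are partitions into at most $M$ sets, fixed in advance, and level $\alpha$ tests based on the bin counts, whose power tends to 1 whenever
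$$a(R_N)/m\to b\in\mathcal B\qquad\text{and}\qquad\liminf_N\frac{e(b)I_N}{\log(1/F(R_N))}>1.$$
Such boxes have sides $M^{-b_i+o(1)}$ and mass $M^{-|b|+o(1)}$.

COROLLARY 2. *Let $M\le N$.*

(a) *If $e$ is attainable, then there is a distribution $\pi$ on $\Delta$ with $e(b)\le\pi\{t\ge b\}$ for all $b$. Conversely, $b\mapsto\pi\{t>b\}$ is attainable for every $\pi$.*

(b) *The binary tree attains $(1-|b|)^{d-1}$. No other attainable function is at least as large everywhere.*

(c) *Let $d=2$ and $k-1<\sigma/(1-\sigma)<k$ for an integer $k\ge1$. The largest value of $\inf_{|b|=\sigma}e(b)$ over attainable $e$ is $1/k$. It is achieved by the tree with $n=k+1$.*

(d) *Let $s_N$ be a power of $1/2$ with $\log(Ms_N)/\log\log M\to\infty$ and $\log(Ms_N)=o(\log M)$. If*
$$\left(\frac{\log(Ms_N)}{\log M}\right)^{d-1}Ns_N\,\mathrm{KL}(p_N,q)\le(1-\varepsilon)\log(1/s_N),$$
*then for any partitions and tests as in Theorem 3(a), the asymptotic power is at most $\alpha$ for some boxes of mass $s_N$.*

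By (d), at these small scales the binary tree has the optimal constant in every dimension, even compared with bins that are tailored to the size of the cluster.

*Comparison with a grid.* The bins of Neill and Moore (2004) form a product grid. So do the leaves of a median-split tree for $F$ that cycles through the coordinates.

PROPOSITION 1. *Let the bins form a product grid with at most $M$ cells and arbitrary cut points, fixed in advance. For every $s=2^{-\ell}$ there is a box $R$ with $F(R)=s$, restricting only one coordinate, for which the Kullback–Leibler divergence of the law of the bin counts from their null law is at most $M^{1/d}sI/(2q(1-q))$.*

A grid therefore needs $I$ to be at least of order $M^{\sigma-1/d}$ for some boxes of mass $M^{-\sigma}$. In the plane, a fixed grid that attains (1) for all masses $N^{-\sigma}$, $\sigma<1$, must have at least $N^{2-o(1)}$ cells. For $\sqrt N\times\sqrt N$ grids fixed in advance, this answers the question of Walther (2010) in the negative. On such a grid, some rectangles with $\sigma>3/4$ cannot be detected even if $p=1$. The binary tree with the same number of cells loses at most the factor $1/(1-\sigma)$.

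**4. Algorithm.** The state of the procedure $\mathcal D$ is a list $(f_1,\tau_1),\dots,(f_k,\tau_k)$ with $k\le d-1$. It records the coordinates that are currently excluded and the steps at which they were excluded. Set $\tau_0:=0$. The bins are produced by calling the following routine on the root, with $z=0$ and an empty list.

```
Split(V, z, i, list):
    if z = n: output V and its two counts; return
    if z ≥ 1:
        for h = 1, ..., min(k+1, d−1):
            with probability ρ(h,z):
                keep the first h−1 entries of list, append (i,z), leave the loop
    i := smallest coordinate that is not in list
    cut V along coordinate i into K boxes of equal mass
    for each of these boxes V': Split(V', z+1, i, copy of list)
```

Here
$$\rho(h,z)=\binom{n-z-1}{d-h-1}\Big/\sum_{y=\tau_{h-1}+1}^{z}\binom{n-y-1}{d-h-1}.$$
For $d=2$ this equals $1/z$.

PROPOSITION 2. *For $\mu=F_N$, the bins and their counts can be computed in $O(N\log^2N)$ steps. Given any $M$ box-shaped bins and their counts, the binned scan can be computed in $O(M\log^{5d-1}M)$ steps.*

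**5. Proofs.** We use two results of Hoeffding [(1963), Theorems 2 and 4]. First, if the $\xi_j\in[0,v_j]$ are independent, then
$$\mathbb P\Bigl(\sum\xi_j\le\sum\mathbb E\xi_j-x\Bigr)\le\exp\Bigl(-2x^2\Big/\sum v_j^2\Bigr).\tag{5}$$
Second, the expectation of a convex function of a hypergeometric variable is at most that for the binomial variable with the same number of draws and the same mean. We also use the standard bounds
$$2(p-q)^2\le\mathrm{KL}(p,q)\le\kappa:=\frac{(p-q)^2}{q(1-q)}.\tag{6}$$
The index $N$ is usually dropped.

PROOF OF LEMMA 1. We use induction on $c$. The claim is trivial if $c=1$ or $J<c-1$. Otherwise, let $E$ be the event in the lemma, and let $Z$ be the last step at which the top-level coin shows heads. With $\Omega_z:=\omega_1+\cdots+\omega_z$,
$$\mathbb P(Z=z)=\frac{\omega_z}{\Omega_z}\prod_{y=z+1}^{n-c+1}\frac{\Omega_{y-1}}{\Omega_y}=\omega_z\Big/\binom{n-1}{c-1}.$$
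The event $\{Z=z\}$ depends only on top-level coins tossed after $i_z$ is written. Hence it is independent of $\mathcal F_z$.

Fix $r\in\{0,\dots,J-c+1\}$ and an atom of $\mathcal F_z$ on which $z_r=z$. Then $z\le n-(J-r)\le n-c+1$. Given this atom and $Z=z$, all remaining letters are written by one fresh copy of $\mathcal D(S\setminus\{i_z\},n-z)$. The variables $z_{r+1}-z<\cdots<z_J-z$ are $J-r$ stopping times for that copy. By induction, they select all of $S\setminus\{i_z\}$ with probability at least $\binom{J-r-1}{c-2}/\omega_z$, and in that case $E$ occurs. The factor $\omega_z$ cancels, and we obtain
$$\mathbb P(E,\ Z=z_r\mid\mathcal F_{z_r})\ge\binom{J-r-1}{c-2}\Big/\binom{n-1}{c-1}.$$
The events $\{Z=z_r\}$ are disjoint. The claim follows by conditioning on $\mathcal F_{z_0}$ and summing over $r$, because $\sum_{r=0}^{J-c+1}\binom{J-r-1}{c-2}=\binom J{c-1}$. □

PROOF OF THEOREM 1. Fix $J$ and a box $R$ with $\mu(R)>0$, and set $\beta:=m^{-2d-2}$.

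*Step 1: Independent pieces.* Call a node $V$ *heavy* if $\mu(V\cap R)>\beta\mu(R)$. The root is heavy, ancestors of heavy nodes are heavy, and there are at most $1/\beta$ heavy nodes of each depth. Let $\mathcal V$ consist of the children of heavy nodes that are not heavy themselves. Together with the heavy leaves, they partition the cube. Therefore
$$\sum_{V\in\mathcal V}\mu(V\cap R)\ge\mu(R)-\frac2{\beta M},\qquad\sum_{V\in\mathcal V}\mu(V\cap R)^2\le\beta\mu(R)^2.\tag{7}$$
Let $\mathcal G$ be generated by exploring the tree from the root and revealing the coins at heavy nodes only. Then $\mathcal V$ is $\mathcal G$-measurable, and given $\mathcal G$ the subtrees rooted at the $V\in\mathcal V$ are independent.

*Step 2: Good points.* Let $V\in\mathcal V$ have depth $k$, and let $x\in V\cap R$. Denote by $V_z(x)$ the node of depth $z$ that contains $x$. It is determined by the directions $i_1,\dots,i_z$ along the path of $x$.

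We *mark* step $z\in\{k,\dots,n\}$ if the $i_z$th side of $V_z(x)$ is contained in the $i_z$th side of $R$. Call $x$ *good* if there are at most $J$ marked steps, or if all $d$ coordinates occur among the first $J+1$ marked steps. In the second case $V_n(x)\subset R$, so $x\in R^\circ$.

We claim that $\mathbb P(x\text{ is good}\mid\mathcal G)\ge e_J$. This is clear if $n-k<J$. Otherwise, for $r=0,\dots,J$, let $z_r$ be the minimum of $n-J+r$ and the $(r+1)$st marked step, which is taken to be infinite if it does not exist. These are stopping times with $k\le z_0<\cdots<z_J\le n$. They equal the first $J+1$ marked steps whenever there are that many. Given $\mathcal G$, the word along the path of $x$ has the law of $\mathcal D$ given $\mathcal F_k$, so the claim follows from Lemma 1.

Now apply (5), given $\mathcal G$, to $\xi_V:=\mu\{x\in V\cap R:x\text{ is good}\}$. By (7), with probability at least $1-\exp(-2m^2)$ the good points have mass at least
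$$(e_J-m^{-d})\mu(R)-2/(\beta M).\tag{8}$$

*Step 3: Paths with few marks.* We count the leaves that contain a point of $R$ with at most $J$ marked steps. Once a step in direction $i$ is marked, so are all later steps in that direction. At an unmarked step in direction $i$, the $i$th side of the chosen child meets that of $R$ and extends beyond its left or its right end. For each of the two ends, at most one of the $K$ children does so. If the side extends beyond a certain end at the last unmarked step in direction $i$, then it does so at all earlier ones.

In a given tree, the leaf is therefore determined by:

- its last heavy ancestor, with at most $n/\beta$ choices;
- for each coordinate, its first marked step (if any) and one of the two ends, with at most $(2n+2)^d$ choices in all;
- the children chosen at the marked steps, which can be read from a string in $\{1,\dots,K\}^J$.

Each leaf has mass at most $2/M$, and $n\le m$. So these leaves have total mass $O(m^{3d+3}K^J/M)$. All other good points lie in $R^\circ$. Hence (8) gives
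$$\mu(R^\circ)\ge(e_J-m^{-d})\mu(R)-Cm^{3d+3}K^J/M.\tag{9}$$

*Step 4: All boxes.* There are at most $M^{2d}$ boxes with sides of the form $(j/M,j'/M]$. Thus (9) holds for all of them and all $J$, except with probability at most $nM^{2d}\exp(-2m^2)$. This is at most $1/M$, because $m\ge n\ge d\ge2$.

Every box $R$ contains such a box, possibly empty, that misses at most $4d/M$ of its mass. Since $R\mapsto R^\circ$ is monotone, (9) extends to all boxes with a larger $C$. Under the hypothesis of the theorem, the last term in (9) is at most $m^{-d}\mu(R)$. Finally, $e_J\ge m^{-(d-1)}$, so $2m^{-d}\le2e_J/m$. □

PROOF OF COROLLARY 1. For part 1, we have $n=m$ and take $J=\lfloor\log_2(M\mu(R)/(Cm^{4d+3}))\rfloor$. Then $J\sim\log_2(M\mu(R))\to\infty$ and $e_J\sim(J/m)^{d-1}$. For part 2, take $J=1$. □

PROOF OF THEOREM 2. Write $s:=F(R)$ and $e:=e_J$. By passing to subsequences, we may assume that $s$ and $p$ converge. By (2) and (6), $eNs(p-q)^2\to\infty$.

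Let $a$ be the shape of $R$ on the scale of $\mu$, and set $\ell:=|a|$. Let $R'\in\mathcal R_\ell$ be the largest window inside $R$ that is associated with $a$. It omits at most a fraction $2/L_\ell\le1/4$ from each end of each side. Set $\gamma:=1$ if $s\to0$, and $\gamma:=3^{-d}$ otherwise. We claim that $|\ell-\log_2(1/s)|\le d+1$ and $\ell\le m$ with probability tending to 1, and that
$$\mu(R')\ge(\gamma-o_P(1))s.\tag{10}$$

For $\mu=F$ this is immediate. Let $\mu=F_N$. Since $Ns\to\infty$, the empirical length of each side is $1+o_P(1)$ times its true length, which gives the claims about $\ell$. Fix $\theta\in(0,1/3]$, and let $\tilde R$ be obtained from $R$ by removing a fraction $\theta$ of the true length from each end of each side. Each removed piece carries a fraction $\theta+o_P(1)$ of the empirical length. So if $2/L_\ell\le3\theta/4$, then with probability tending to 1 all locations in $\tilde R$ belong to $R'$. Moreover, $F_N(\tilde R)=(1+o_P(1))(1-2\theta)^ds$. We may always take $\theta=1/3$, and we may take $\theta$ arbitrarily small if $s\to0$. This proves (10).

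By (10) and the assumption on $J$, Theorem 1 applies to $R'$ with probability tending to 1. It gives
$$\#R'^\circ\ge(\gamma-o_P(1))\,eNs,$$
where for $\mu=F$ we also apply Chebyshev's inequality to the binomial count. Given the bins and the locations, the labels in $R'^\circ$ are independent with parameter $p$. Therefore
$$\hat p=p+o_P(p-q),\qquad\bar p=q+s(p-q)+o_P(p-q).$$

Suppose first that $s\to0$. Then $\mathrm{KL}(\hat p,\bar p)=(1+o_P(1))\mathrm{KL}(p,q)$, by a Taylor expansion if $p\to q$ and by continuity otherwise. Hence $T(R')\ge(1-o_P(1))eI$, whereas $c_\ell\le(1+o_P(1))\log(1/s)$. The claim follows from (2).

If $s$ has a positive limit, then $c_\ell=O_P(1)$. Since $s\le1/2$, (6) gives $T(R')\ge2\,\#R'^\circ(\hat p-\bar p)^2\to\infty$ in probability.

For the last assertion of the theorem, take $J=\lfloor\log_2(Ms/m^{4d+4})\rfloor$. □

PROOF OF THEOREM 3. Let $\nu:=F$ in case (a). In case (b), condition on the locations and let $\nu:=F_N$, without transforming to ranks. In both cases, $\nu(Q)\le2F(Q)$ for all dyadic boxes of volume at least $2^{-m-w}$. We ignore bins with $\nu(B)=0$, and we set $\eta:=m^{-d-2}$.

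*Step 1: Assigning shapes to arbitrary bins.* Let $x$ lie in the bin $B$. Define $t_i(x)$ as the largest $k\in\{0,\dots,m\}$ such that the dyadic interval $U$ of length $2^{-k}$ containing $x_i$ satisfies
$$\nu\{y\in B:y_i\in U\}\ge\eta\,\nu(B).$$
For given $B$, $i$ and $k$, there are at most $1/\eta$ such intervals. Hence $\{x\in B:t(x)=t\}$ is covered by at most $\eta^{-d}$ dyadic boxes of shape $t$. If $|t|\ge m+w$, each of them lies in a dyadic box of volume $2^{-m-w}$. Summing over $B$ and $t$ gives, for large $m$,
$$\nu\{x:|t(x)|\ge m+w\}\le M(m+1)^d\eta^{-d}\,2^{1-m-w}\le2(m+1)^dm^{-2d-4}\le m^{-d}.$$
If $|t(x)|<m+w$, choose $t'(x)\in\Delta_m$ with $t'(x)\ge t(x)-w$, by a fixed rule. Otherwise let $t'(x)$ be a fixed element of $\Delta_m$. Define $\pi$ as the distribution of $t'$ under $\nu$. It does not depend on $a$ or $p$.

For a dyadic box $R$ of shape $a$, set $\theta_B:=\nu(R\cap B)/\nu(B)$ and
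$$R^*:=\bigcup_{B:\,\theta_B\ge\eta}(R\cap B).$$
Every $x\in R^*$ satisfies $t(x)\ge a$. Summing over the $1/s$ disjoint boxes of shape $a$, we get
$$\sum_R\nu(R^*)\le e:=\bar\pi(a-w)+m^{-d}.$$
By Markov's inequality, there are $G\ge\varepsilon/((1+\varepsilon)s)$ boxes $R_1,\dots,R_G$ with $\nu(R_j^*)\le(1+\varepsilon)es$. Set $\delta:=\varepsilon^2/4$. For large $N$, (3) yields
$$N\nu(R_j^*)\,\mathrm{KL}(p,q)\le(1-\varepsilon^2)\log(1/s)\le(1-2\delta)\log G.\tag{11}$$

*Step 2: The bin counts cannot distinguish $R$ from $R^*$.* The models with cluster $R$ and with cluster $R^*$ differ only on bins with $\theta_B<\eta$. In the second model, all labels in these bins have parameter $q$.

In case (a), the counts are a function of the i.i.d. pairs consisting of a bin and a label. Under cluster $R$, a label in $B$ has parameter $q+\theta_B(p-q)$. By (6), the Kullback–Leibler divergence between the two models is at most
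$$N\sum_{B:\,\theta_B<\eta}F(B)\,\theta_B^2\,\kappa\le\eta Ns\kappa.$$

In case (b), suppose that $k_B$ of the locations in such a bin lie in $R$. The law of the number of 1's in $B$ does not change if these $k_B$ locations are chosen uniformly at random within $B$. The second moment of the resulting likelihood ratio is $\mathbb E(1+\kappa)^W$, where $W$ is the overlap of two independent choices. Since $W$ is hypergeometric,
$$\mathbb E(1+\kappa)^W\le(1+\kappa\theta_B)^{k_B}\le\exp(\eta\kappa k_B).$$
The divergence is at most the logarithm of this second moment. Summing over the independent bins bounds the total divergence by $\eta\kappa N\nu(R)\le2\eta Ns\kappa$.

By (3), $Ns\,\mathrm{KL}(p,q)\le m^{d+1}$. So (6) shows that in both cases the divergence is $O(1/m)$, uniformly in $R$. By Pinsker's inequality, the total variation distance tends to zero.

*Step 3: The clusters $R_j^*$ cannot be detected even without binning.* This is a classical truncation argument; compare Dümbgen and Spokoiny (2001). Let $\mathbb P_j$ be the law of the full data with cluster $R_j^*$, and let $\Lambda_j$ be its likelihood ratio with respect to the null law $\mathbb P_0$.

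Under $\mathbb P_j$, $\log\Lambda_j$ is a sum of independent terms. Its mean is the left side of (11), and its variance is at most $N\nu(R_j^*)v(p)$, where
$$v(p):=p\log^2\frac pq+(1-p)\log^2\frac{1-p}{1-q}.$$
The ratio $v(p)/\mathrm{KL}(p,q)$ is continuous on $(q,1]$ and tends to 2 as $p\downarrow q$. It is therefore bounded by a constant $C_q$, and Chebyshev's inequality gives
$$\mathbb E_0\,\Lambda_j1(\Lambda_j>G^{1-\delta})=\mathbb P_j(\Lambda_j>G^{1-\delta})\le\frac{C_q}{\delta^2\log G}.$$

The sets $R_j^*$ are disjoint. So under $\mathbb P_0$, given the locations, the $\Lambda_j$ are independent with mean 1. The truncated variables $\Lambda_j1(\Lambda_j\le G^{1-\delta})$ have conditional variance at most $G^{1-\delta}$. Hence
$$\mathbb E_0\Bigl|\frac1G\sum_{j=1}^G\Lambda_j-1\Bigr|\le G^{-\delta/2}+\frac{2C_q}{\delta^2\log G}\to0.$$
Thus the average power of $\phi_N$ against the $R_j^*$ is at most $\alpha+o(1)$. By Step 2 the same holds for the $R_j$, and so it holds for at least one of them.

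Finally, under the bound on $M$ in (b), each box in (4) has an expected count of order at least $\log^2N$, and there are $N^{O(1)}$ such boxes. A binomial variable with mean $\lambda$ exceeds $2\lambda$ with probability at most $\exp(-\lambda/3)$. So the probability of (4) tends to 1. □

PROOF OF THEOREM 4. We build a random tree of dyadic boxes. For a shape $u$, set $h(u):=\pi\{t:t\not>u\}$. Each node of shape $u$ carries a *guide* $g\in\Delta_m$ with $g\ge u$ and $g\not>u$. At the root, $g$ is drawn from $\pi$ conditioned on $t\not>0$. If $h(0)=0$, take $g=(m,0,\dots,0)$.

A node with $|u|<m$ is halved along the first coordinate $i$ for which $g_i>u_i$. Let $u'$ be the shape of its children. Independently for each child, every $t$ with $t>u$ and $t\not>u'$ becomes the new guide with probability $\pi(t)/h(u')$. The old guide is kept with the remaining probability $h(u)/h(u')$. If $h(u')=0$, it is kept with certainty. The requirements on the guide are preserved, and they force $g=u$ at depth $m$. The bins are the nodes of depth $m$.

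Fix $t\in\Delta_m$ and follow the path of a fixed point. Then
$$\pi(t)\,1(t>u)+h(u)\,1(g=t)$$
is a martingale. Indeed, if $t>u'$, it stays equal to $\pi(t)$. If $t>u$ and $t\not>u'$, its next value has mean $h(u')\cdot\pi(t)/h(u')=\pi(t)$. If $t\not>u$, its next value has mean $h(u)1(g=t)$. When $h(u')=0$, both sides vanish in the last two cases. At depth $m$ the martingale equals $1(u=t)$. Consequently, given the history up to a node of shape $u<t$, each point of that node ends in a bin of shape $t$ with probability exactly $\pi(t)$.

Let $Q$ be a dyadic box of shape $a$, and set $A:=\{t\in\Delta_m:t\ge a+w\}$. We may assume that $A$ is nonempty, so that $|a|+dw\le m$. Follow each $x\in Q$ to the first node $V$ whose shape satisfies $u_i=a_i+w-1$ for some $i$. This happens before depth $m$. At that node, $u<t$ for all $t\in A$, and $F(V\cap Q)\le2^{1-w}F(Q)$.

Given the tree down to these nodes, including their guides, their subtrees are independent. The volume of the set of points in $V\cap Q$ whose bin has a shape in $A$ has conditional mean $\pi(A)F(V\cap Q)$. Such a bin is contained in $Q$. By (5), the asserted inequality fails for $Q$ with probability at most $\exp(-2^wm^{-2d})\le\exp(-m^2)$. There are at most $(m+1)^d2^m$ boxes $Q$ to consider, so for large $m$ some realization works for all of them.

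For the statement about power, note that $e_N>0$ implies $\ell=|a(R)|\le m$. The window $R'$ in the proof of Theorem 2 is a disjoint union of dyadic boxes of shape $a(R)+\log_2L_\ell\le a(R)+w$. Hence $F(R'^\circ)\ge e_NF(R')$, and the rest of that proof applies unchanged. □

PROOF OF COROLLARY 2. In the constructions we round $M$ down to a power of 2, or to a $(k+1)$st power in part (c). This changes $\log M$ by $O(1)$. For the trees of Section 2, we take $\mu=F$ and fix a realization on the event of Theorem 1.

(a) Let $e$ be attainable, and take $\pi_N$ from Theorem 3(a). Along a subsequence, the law of $t/m$ under $\pi_N$ converges weakly to some $\pi$. Suppose that $e(b)>e'>\pi\{t\ge b\}$ for some $b$ and $e'$. Take $a_N:=\lfloor mb\rfloor$, and choose $p_N$ such that $e'I_N=\log(1/s_N)$. This is possible because $Ns_N\ge Ms_N\gg\log(1/s_N)$.

The portmanteau theorem, applied to the closed sets $\{t\ge b-\delta\}$ with $\delta\downarrow0$, gives $\limsup\bar\pi_N(a_N-w)\le\pi\{t\ge b\}$ along the subsequence. So (3) holds there, which contradicts attainability.

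Conversely, given $\pi$, round $mt$ to a point of $\Delta_m$ that is at least $\lfloor mt\rfloor$, and let $\pi_N$ be its law. If $a(R_N)/m\to b$, then Fatou's lemma gives
$$\liminf\bar\pi_N(a(R_N)+2w)\ge\liminf\pi\{t\ge(a(R_N)+2w)/m\}\ge\pi\{t>b\}.$$
Now apply Theorem 4.

(b) Attainability follows from Theorem 2. Note that $(1-|b|)^{d-1}=\lambda\{t\ge b\}$, where $\lambda$ is the uniform distribution on $\Delta$. If an attainable $e$ is at least this large, then the distribution $\pi$ from (a) satisfies $\pi\{t\ge b\}\ge\lambda\{t\ge b\}$ for all $b$. By Vitali's covering theorem, every relatively open subset of $\Delta$ is, up to a $\lambda$-null set, a disjoint union of simplices $\{t\ge b\}$ contained in it. So $\pi\ge\lambda$ on open sets, and hence on all Borel sets. Both are probability measures, so $\pi=\lambda$ and $e(b)\le(1-|b|)^{d-1}$.

(c) Since $\sigma<k/(k+1)$, Theorem 2 with $n=k+1$ and $J=1$ gives the efficiency $1/k$. For the converse, by (a) we may assume $k\ge2$. If $|b|=\sigma$, then $\{t\ge b\}=\{b_1\le t_1\le b_1+1-\sigma\}$. For $b_1=j\sigma/(k-1)$, $j=0,\dots,k-1$, these $k$ sets are disjoint because $\sigma/(k-1)>1-\sigma$. So one of them has $\pi$-measure at most $1/k$.

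(d) Write $s_N=2^{-\ell}$. For each $t\in\Delta_m$, at most $\binom{m+dw-\ell+d-1}{d-1}$ of the $\binom{\ell+d-1}{d-1}$ shapes $a\in\Delta_\ell$ satisfy $a\le t+w$. Moreover, $w=o(m-\ell)$ and $\ell\sim m$. Averaging over $a$ therefore yields a shape with
$$\bar\pi_N(a-w)+m^{-d}\le(1+o(1))\bigl((m-\ell)/m\bigr)^{d-1}.$$
Theorem 3(a) applies with $\varepsilon/2$ in place of $\varepsilon$. □

PROOF OF PROPOSITION 1. Some axis is divided into at most $M^{1/d}$ intervals $U$. Let $R$ restrict that coordinate to a dyadic interval $S$ of length $s$. As in Step 2 of the proof of Theorem 3, the divergence is at most
$$N\kappa\sum_B\frac{F(R\cap B)^2}{F(B)}=N\kappa\sum_U\frac{\mathrm{length}(S\cap U)^2}{\mathrm{length}(U)}.$$
Summed over the $1/s$ choices of $S$, the last sum is at most $sM^{1/d}$. So for some $S$ it is at most $s^2M^{1/d}$. The claim follows from (6). □

PROOF OF PROPOSITION 2. Each of the $n\le\log_2N$ levels of the tree can be built by sorting, in $O(N\log N)$ steps. For the scan, represent a bin by its $2d$ endpoints. Containment in a window is then a dominance relation in $\mathbf R^{2d}$. A range tree returns the sum of the counts over such a set in $O(m^{2d})$ steps, after $O(Mm^{2d})$ steps of preprocessing; see Bentley (1980). There are $O(Mm^{3d-1})$ windows. □
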